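# Sweeps versus Memory in Policy Iteration for Markov Decision Processes with a Fixed Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration with state aggregation evaluates policies on a small abstract model, but returns to the concrete model for every policy update. We ask how many such sweeps any method needs in the worst case. We consider a large discounted model with $l$ actions, horizon $H=1/(1-\gamma)\ge2$ and a fixed partition into $m$ clusters. The algorithm reads the model sequentially, in an order it does not control, and retains $B$ bits. We find a threshold at $B\approx lH$, located up to factors polynomial in $m$ and in logarithms. Below it, for up to about $m^{1/3}$ sweeps, no algorithm has a noticeably smaller error than value iteration. Above it, a new randomised scheme reduces the error by a factor $\sqrt{lH/B}$ per sweep. For up to about $m$ sweeps this rate is optimal, up to factors of the same kind. A related construction shows that exact linear programming with $d$ variables, $\nu$ streamed constraints and coefficients of $\mathrm{poly}(d,\log\nu)$ bits needs $\Omega(d\log\nu/\log B)$ passes, for $B$ between $\mathrm{poly}(d,\log\nu)$ and a small power of $\nu$. This matches the known upper bound.

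## 1 Introduction

Each step of dynamic programming for a Markov decision process (MDP) visits the entire model. State aggregation reduces this cost by grouping the states into clusters and keeping one value per cluster. Abate, Češka and Kwiatkowska [1] have built a policy iteration scheme on this idea. Its two steps have very different costs.

*Policy evaluation* runs on the abstract Markov chain obtained by averaging over the clusters. Once that chain has been built, the concrete model is not needed.

*Policy update* runs on the concrete model: an action is selected at every state, and the abstract chain is rebuilt. The experiments in [1] show that these updates limit the speedup, and that paper closes by suggesting a scheme that works on abstract models alone.

We study how much of the concrete work can be removed. An abstract model need not be an averaged chain. It could record representative states, earlier policies, probability intervals, or any other summary, and so perhaps anticipate many policy updates at once. We therefore restrict only its size, to $B$ bits, and count the *sweeps*, that is, the sequential passes over the concrete model. The partition into $m$ clusters is fixed, and the goal is the vector of values to which aggregated policy iteration converges. The model has $n$ states, $l$ actions and horizon $H=1/(1-\gamma)$.

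**Key Contributions.** All the lower bounds below concern worst-case instances with sufficiently many states, read in an order that the algorithm does not choose. They allow randomisation and unlimited computation.

- We give a scheme that performs both evaluation and update on an abstract model with $\tilde O(H/\rho^2)$ representatives per cluster. With high probability, each sweep reduces its error by the factor $\rho$ (Theorem 1).
- We prove that smaller abstract models give no gain. If $B\ll lH/p^4$ and $p\ll(m/\log^2B)^{1/3}$, every algorithm has error at least $(1-o(1))\gamma^pH/2$ after $p$ sweeps. Value iteration has error $\gamma^pH/2$ (Theorem 2).
- We prove that the rate of the new scheme is optimal. For $B\ge lH$, $\gamma\ge1/2$ and $p\ll m/\log B$, no algorithm improves on the factor $\sqrt{lH/B}$ per sweep by more than a polynomial in $p$ and $\log B$ (Theorem 3).
- We bound the number of sweeps needed for an exact solution (Theorem 4). This determines, up to a constant factor, the number of passes needed for exact streaming linear programming in the range stated in the abstract. At accuracy $1/(12d)$ in $d$ variables, $\Omega((d/\log^2B)^{1/3})$ passes are still needed (Corollary 2).

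**Related Work.** The distance between aggregated and concrete values is studied in [1,5,13,19]. We address the separate question of the cost of computing the aggregated values. The schemes in [6,8] alternate concrete and aggregated iterations. The lower bounds for accelerated value iteration in [10,12] assume that iterates lie in the span of earlier Bellman iterates or residuals, which does not cover methods that build and solve abstract models.

Our scheme uses variance reduction with one-sided iterates, as in [18]. Its analysis uses the leave-one-out argument of [2], and a convex change of values that plays the role of the total variance bound of [4].

Our lower bounds are reductions from pointer chasing [16], a standard tool for multi-pass streams [11]. The use of nearly orthogonal hinge functions in Sect. 4.3 is inspired by the bound of Li, Wang and Woodruff for subspace sketches [14].

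Streaming linear programming was studied by Chan and Chen [7]. Assadi, Karpov and Zhang [3], building on Clarkson [9], solve programs with $\nu$ constraints in $O(dr)$ passes while storing $\nu^{1/r}\mathrm{poly}(d,\log\nu)$ constraints. They show that this is nearly optimal for constant $d$. An interior point method attains accuracy $\varepsilon$ in $\tilde O(\sqrt d\log(1/\varepsilon))$ passes and $\tilde O(d^2)$ space [15]. We know of no earlier proof that the factor $d$ in [3] is necessary.

## 2 Notations and Problem Setup

**Model Syntax.** An instance consists of

- a finite state space, partitioned into nonempty clusters $S_1,\dots,S_m$;
- a set $A$ of $l\ge2$ actions, with rewards $g(s,a)\in[0,1]$;
- for each state and action, the distribution $P_{s,a}\in\mathbb R^m$ of the cluster of the next state;
- a discount factor $\gamma\in(0,1)$, with $H=1/(1-\gamma)$.

Vector inequalities and scalar functions act coordinatewise, and scalars also denote constant vectors. Logarithms written $\log$ are in base 2. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

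**Aggregated Bellman Equation.** For $J\in\mathbb R^m$ let

$$Q_s(J)=\max_{a\in A}\{g(s,a)+\gamma P_{s,a}\cdot J\},\qquad (TJ)_i=\frac1{|S_i|}\sum_{s\in S_i}Q_s(J).$$

The operator $T$ is monotone and satisfies $T(J+x)=TJ+\gamma x$ for scalars $x$. It is therefore a $\gamma$-contraction in the maximum norm, with a unique fixed point $\bar J\in[0,H]^m$. Moreover, $TJ\le J$ implies $\bar J\le J$, and $TJ\ge J$ implies $\bar J\ge J$. With a fixed partition and exact evaluation, the scheme of [1] is policy iteration for $T$, and it converges to $\bar J$ [5].

*Remark 1.* Suppose that every transition into a cluster is spread uniformly over its states. Then $Q_s(\bar J)$ is the optimal value of the concrete state $s$, and $\bar J$ is the vector of cluster averages of these values. Any instance can be realised in this way. Our lower bounds thus hold even when aggregation loses nothing. □

**Sweeps and Memory.**

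**Definition 1.** *A* sweep *presents the records $(i,g(s,a),P_{s,a})$, for $s\in S_i$ and $a\in A$, one at a time, with the records of each state consecutive. The order is otherwise arbitrary, and is the same in every sweep. A $(p,B)$-scheme is a randomised algorithm that makes $p\ge1$ sweeps, keeps at most $B$ bits between records, and computes its output from its final memory.*

*For given $n,m,l,\gamma$, let $\mathcal E(p,B)$ be the infimum of the $\varepsilon$ for which some $(p,B)$-scheme outputs $J$ with $\|J-\bar J\|_\infty\le\varepsilon$, with probability at least $2/3$, on every instance with at most $n$ states and at most $m$ clusters.*

In statements about $\mathcal E$ we assume $n,B\ge m\ge2$. Value iteration started at $H/2$ keeps $O(m)$ numbers and has error at most $\gamma^pH/2$. A policy update of [1], including the rebuilding of the abstract chain, can be carried out in one sweep with $O(m^2)$ numbers.

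## 3 Policy Iteration over a Corrected Abstract Model

### 3.1 Construction of the Abstract Model

The scheme maintains a vector $U$ and an error bound $\Delta$ such that

$$TU\le U,\qquad \bar J\le U\le\bar J+\Delta. \tag{1}$$

In one sweep it computes $TU$ and draws, by reservoir sampling, a list $R_i$ of $k$ independent uniform states from each cluster. The abstract operator is

$$(\hat TJ)_i=\max\Big\{U_i-\Delta,\ (TU)_i+\frac1k\sum_{s\in R_i}\big(Q_s(J)-Q_s(U)\big)\Big\}.$$

This is the Bellman operator of an aggregated model with $mk$ states, shifted rewards and an option to stop. Policy iteration finds its fixed point without consulting the concrete model.

That fixed point need not satisfy (1). We restore the invariant using the function

$$\varphi(v)=(1-2\theta)v+\theta v^2/2,\qquad 0<\theta\le1/8.$$

It is convex, has $\varphi(0)=0$, and has slope in $[0,1]$ on $[0,2]$. On $[0,1]$ it satisfies $v-2\theta\le\varphi(v)\le v$. Its curvature will compensate for the sampling variance.

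**Algorithm 1.** Policy iteration over corrected abstract models

```
Require: number of sweeps p, rate ρ in (0,1), sample size k
1: U ← H;  Δ ← H;  θ ← ρ/8
2: repeat p times
3:    compute TU and draw R_1, ..., R_m          ▷ one concrete sweep
4:    Ĵ ← fixed point of the abstract operator   ▷ abstract model only
5:    U ← U − Δ·(φ((U − Ĵ)/Δ) − 2θ);  Δ ← ρΔ
6: return U
```

### 3.2 Quantification of the Error

**Theorem 1 (Error Reduction per Sweep).** *Let $\rho,\delta\in(0,1)$ and*

$$k=\big\lceil128H\rho^{-2}\ln\big(10pmH/(\rho\delta)\big)\big\rceil.$$

*With probability at least $1-\delta$, Algorithm 1 returns $U$ with $\bar J\le U\le\bar J+H\rho^p$. Taking $\delta=1/3$, we have*

$$\mathcal E(p,B)\le2H\rho^p\quad\text{whenever}\quad B\ge Cm^2lk\,\big(p\log(1/\rho)+\log(nH)\big).$$

*Proof.* The invariant (1) holds initially. Assume that it holds before an iteration, and set

$$e=\frac{U-TU}\Delta,\qquad h_s(V)=\frac{Q_s(U)-Q_s(U-\Delta V)}\Delta=\min_a\{r_{s,a}+\gamma P_{s,a}\cdot V\}.$$

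Here $r_{s,a}=(Q_s(U)-g(s,a)-\gamma P_{s,a}\cdot U)/\Delta$ is nonnegative, and is zero for some $a$. Hence $h_s$ maps $[0,1]^m$ into $[0,1]$. Write $\mathbb E_i$ and $\hat{\mathbb E}_i$ for averages over $S_i$ and $R_i$. The vectors $V^*=(U-\bar J)/\Delta$ and $\hat V=(U-\hat J)/\Delta$ solve

$$V^*_i=e_i+\mathbb E_ih_s(V^*),\qquad \hat V_i=\min\{1,\ e_i+\hat{\mathbb E}_ih_s(\hat V)\}. \tag{2}$$

Both lie in $[0,1]^m$, and $0\le e\le V^*$.

*A convexity inequality.* Fix $V\in[0,1]^m$ and a cluster $i$. Let $X_s=e_i+h_s(V)$, which lies in $[e_i,e_i+1]\subseteq[0,2]$. For any action put $y=\gamma P_{s,a}\cdot V$. Since $X_s\le y+e_i+r_{s,a}$, the slope bound and Jensen's inequality give

$$\varphi(X_s)\le\varphi(y)+e_i+r_{s,a}\le\gamma P_{s,a}\cdot\varphi(V)+e_i+r_{s,a}.$$

Minimising over $a$, we obtain

$$\varphi(X_s)\le e_i+h_s(\varphi(V)). \tag{3}$$

*Two concentration bounds.* Let $\zeta=(1-\gamma)\theta$. If $V$ is independent of $R_i$, then each of the inequalities

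$$\mathbb E_i\varphi(X)\ge\varphi(\hat{\mathbb E}_iX)-\zeta, \tag{4}$$

$$\hat{\mathbb E}_i\varphi(X)\ge\varphi(\mathbb E_iX)-\zeta \tag{5}$$

fails with probability at most $\exp(-k\theta\zeta/2)$. To see this, let $Y=X-\mathbb E_iX\in[-1,1]$ and $t=\theta/2$.

For (4), we have $\mathbb E_i\exp(tY)\le\exp(t^2\mathbb E_iY^2)$. Markov's inequality gives $\hat{\mathbb E}_iY\le t\mathbb E_iY^2+\zeta$, except with the stated probability. Now use the slope bound and the identity $\mathbb E_i\varphi(X)=\varphi(\mathbb E_iX)+t\mathbb E_iY^2$.

For (5), write $\varphi(X)-\varphi(\mathbb E_iX)=\alpha Y+tY^2$ with $\alpha=\varphi'(\mathbb E_iX)\in[0,1]$. The inequality $\exp(-y-y^2)\le1-y$ for $|y|\le1/2$ gives $\mathbb E_i\exp(-t(\alpha Y+tY^2))\le1$. Markov's inequality again applies.

*A lower bound on $\hat V$.* Apply (3) and (5) with $V=V^*$. Since $\zeta+\gamma\theta=\theta$, the vector $W=\varphi(V^*)-\theta$ satisfies $W_i\le\min\{1,e_i+\hat{\mathbb E}_ih_s(W)\}$ for all $i$. The right-hand side is a monotone contraction with fixed point $\hat V$, so

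$$\hat V\ge W\ge V^*-3\theta. \tag{6}$$

*Restoring the invariant.* We need (4) for $V=\hat V$, which depends on $R_i$. For $u\in[0,1]$, let $V^{i,u}\in[0,1]^m$ solve the second system in (2) with its $i$th equation replaced by $V_i=u$. This vector is independent of $R_i$, is 1-Lipschitz in $u$, and equals $\hat V$ when $u=\hat V_i$.

Apply (4) to $V^{i,u}$ for $\lceil1/\zeta\rceil$ values of $u$ that cover $[0,1]$ to within $\zeta/2$. Both sides of (4) are 1-Lipschitz in $V$, so (4) holds for $\hat V$ with $2\zeta$ in place of $\zeta$. By (2) and (3),

$$e_i+\mathbb E_ih_s(\varphi(\hat V))\ge\varphi(\hat V_i)-2\zeta.$$

Thus $W'=\varphi(\hat V)-2\theta$ satisfies $W'_i\le e_i+\mathbb E_ih_s(W')$. Equivalently, the new vector $U'=U-\Delta W'$ satisfies $TU'\le U'$, and hence $U'\ge\bar J$. By (6),

$$U'-\bar J=\Delta(V^*-W')\le7\theta\Delta<\rho\Delta.$$

In total we have used at most $pm(H/\theta+2)\le10pmH/\rho$ events. Each fails with probability at most $\exp(-k\rho^2/(128H))$, which proves the first claim.

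*Finite precision.* Let $\xi$ be the largest power of two below $\rho^p/(16mH)$. Round the records to multiples of $\xi$ as they are read, keeping the distributions normalised. This changes $\bar J$ by at most $2mH^2\xi\le H\rho^p$.

After each iteration, add $H\xi$ to $U$ and round up to multiples of $\xi$. The property $TU\le U$ is preserved, because $\gamma(H+1)\le H$. The extra error $(H+1)\xi$ is at most the unused slack $\theta\Delta$. To compute $TU$ exactly, accumulate the rewards and distributions of the greedy actions in each cluster. The scheme then stores $O(m^2lk)$ numbers of $O(p\log(1/\rho)+\log(nH))$ bits each, and may abort if a failure takes a number out of range. □

*Remark 2.* Under (1), let $\mu$ be greedy for $U$, and let $T_\mu$ be its aggregated evaluation operator. Then $T_\mu\bar J\ge TU-\gamma\Delta\ge\bar J-\gamma\Delta$. The aggregated value of $\mu$ is therefore at least $\bar J-\gamma H\Delta$. □

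## 4 Lower Bounds on the Number of Sweeps

### 4.1 Pointer Chasing

Let $f_1,\dots,f_K$, with $K\ge2$, be independent uniformly random functions from $[N]=\{1,\dots,N\}$ to itself. Define the *pointers* $u_0=1$ and $u_j=f_j(u_{j-1})$. The following is a variant of the bound of Nisan and Wigderson [16]. We include its proof for completeness.

**Lemma 1.** *Distribute the functions among players, so that consecutive functions have different owners. The players write on a shared board for $K-1$ rounds, following a fixed schedule, each writing at most one $B$-bit message per round. In round $j$ the owner of $f_{j+1}$ writes, and the owner of $f_j$ writes later or not at all. If*

$$N\ge8K^3(B+\log N), \tag{7}$$

*then no randomised protocol recovers $u_K$ from the board with probability above $1/4$.*

*Proof.* By averaging, we may fix the random bits. Let the owner of $f_j$ also announce $u_j$ at the end of round $j$, and let $Z_j$ be the board at that point. Conditioned on the board at any time, the inputs of different players are independent. A message changes the conditional law of its author's input only.

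Let $\delta_j$ be the expected total variation distance between the uniform law and the law of $u_{j+1}$ given $Z_j$. Thus $\delta_0=0$. Let $Z'$ be the board just after the owner of $f_{j+1}$ writes in round $j$. The law of $u_j$ given $Z'$ equals its law given $Z_{j-1}$. The law of $f_{j+1}$ given $Z_j$ equals its law given $Z'$. Writing $\tau(Z',u)\in[0,1]$ for the distance from uniform of $f_{j+1}(u)$ given $Z'$, we obtain

$$\delta_j=\mathbb E\,\tau(Z',u_j)\le\delta_{j-1}+\frac1N\sum_u\mathbb E\,\tau(Z',u)\le\delta_{j-1}+\sqrt{\frac{\ln2}{2N}\,I(f_{j+1};Z')}.$$

The last step uses Pinsker's inequality, Jensen's inequality and the independence of the values $f_{j+1}(u)$. The mutual information, in bits, is at most the amount written by the owner of $f_{j+1}$, which is at most $K(B+\log N)$. Hence $\delta_{K-1}\le\sqrt{\ln2}/4<0.21$. The success probability is at most $\delta_{K-1}+1/N<1/4$. □

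If $B\ge K$, then (7) holds for all $N\ge N_0:=100K^3B$.

In each instance below, the records of a state depend on at most one of the functions. We list the states in the order $f_K,\dots,f_1$, followed by the states that depend on none. A scheme with $K-1$ sweeps then yields a protocol as in Lemma 1: each function has its own player, who runs the scheme on the corresponding states and writes down its memory. It remains to make $\bar J$ reveal $u_K$.

### 4.2 Small Abstract Models

**Theorem 2 (Optimality of Value Iteration below the Threshold).** *Let $\delta\in(0,1)$. If*

$$B\le c\,\delta\,lH/p^4,\qquad m\ge Cp^3\delta^{-2}\log^2B,\qquad n\ge Cmp^3B,$$

*then $\mathcal E(p,B)\ge(1-\delta)\gamma^pH/2$.*

*Proof.* Put $K=p+1$, $N=N_0$, $\eta=\delta/(2p)$ and $M=\lceil N/(l-1)\rceil$. Choose a prime $q$ between $\lceil\log N\rceil/\eta$ and twice that number. As in [17], let $C_1,\dots,C_N\subset\mathbb F_q^2$ be the graphs of distinct polynomials of degree less than $\lceil\log N\rceil$. Each has $q$ points, and any two share at most $\eta q$ points.

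The clusters are the pairs $(t,x)$, with layer $t\in[K]$ and $x\in\mathbb F_q^2$. Define

$$\beta=\frac{\gamma(1-\eta)}{1+(M-1)(1-\gamma)},\qquad \sigma_t=H\beta^{t-1},\qquad b_1=0,\quad b_t=\gamma(b_{t-1}+\eta\sigma_{t-1}).$$

Since $\beta\le\gamma(1-\eta)$, induction gives $b_t+\sigma_t\le H$.

Cluster $(1,x)$ is one absorbing state, with reward 1 if $x\in C_{u_1}$ and 0 otherwise. For $t\ge2$, cluster $(t,x)$ has $M$ states. Each has a *waiting* action, which stays in the cluster and earns $(1-\gamma)b_t$. Among the other $M(l-1)\ge N$ state-action pairs, reserve one for each $u\in[N]$. If $x\in C_{f_t(u)}$, that pair is an *exit*: it earns nothing and moves to $(t-1,x')$, with $x'$ uniform in $C_u$. All remaining pairs are copies of the waiting action.

We claim that

$$\bar J(t,x)=b_t+\sigma_t\,\mathbf 1[x\in C_{u_t}]. \tag{8}$$

It suffices to check the fixed-point equation, which clearly holds in layer 1. Let $t\ge2$, and write the value of $(t,x)$ as $b_t+y$.

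- Waiting is worth $b_t+\gamma y$.
- An exit for $u\ne u_{t-1}$ is worth at most $\gamma(b_{t-1}+\eta\sigma_{t-1})=b_t$.
- The exit for $u_{t-1}$ is worth $b_t+\gamma(1-\eta)\sigma_{t-1}$, and it exists exactly when $x\in C_{u_t}$.

If the last exit is absent, $y=0$ solves the equation. If it is present and $y=\sigma_t$, then one state takes it and all others wait. The equation becomes $My=(M-1)\gamma y+\gamma(1-\eta)\sigma_{t-1}$, which holds by the choice of $\beta$. This proves (8).

An output with error below $\sigma_K/2$ determines $C_{u_K}$, and hence $u_K$. Lemma 1 gives $\mathcal E(p,B)\ge H\beta^p/2$. The bound on $B$ implies $(M-1)(1-\gamma)\le2N/(lH)\le\eta$. Thus $\beta\ge\gamma(1-\delta/p)$ and $\beta^p\ge(1-\delta)\gamma^p$. Finally, the instance has $Kq^2\le m$ clusters and at most $mN\le n$ states. □

*Remark 3.* Take two actions, $B=m^a$ and $H=m^{a+2}$, for any constant $a\ge1$. The error $H/2$ is attained without reading the model. Reducing it to $H/4$ takes $\Omega((m/\log^2m)^{1/3})$ sweeps, on instances of size polynomial in $m$. □

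### 4.3 Large Abstract Models

For $B\gg lH$, the preceding construction loses a factor of about $lH/B$ per layer, because a single state of each cluster carries the signal. To match Theorem 1, we spread the signal over many states by an orthogonal transform.

**Theorem 3 (Optimality of the Square-Root Rate).** *If $B\ge lH$, $m\ge Cp\log B$ and $n\ge Cmp^3B\log B$, then*

$$\mathcal E(p,B)\ge\frac H4\left(\frac{c\,\gamma}{p^{3/2}\log^{7/2}B}\sqrt{\frac{lH}B}\right)^{p}.$$

*Proof.* We use rewards in $[-1/2,1/2]$. Adding $1/2$ to all of them adds $H/2$ to all values.

Put $K=p+1$, $G=\lceil H\rceil$ and $D_1=\lfloor\log((l-1)G)\rfloor$, so that $lH/4\le2^{D_1}\le2lH$. Let $D_2$ be the least even integer with $2^{D_1+D_2}\ge N_0$, and put $D=D_1+D_2$ and $N=2^D$. Then

$$D_2\ge2,\qquad 2^{D_2}\le16N_0/(lH),\qquad D=O(\log B). \tag{9}$$

We identify pointers with bit strings $(y,x)\in\{0,1\}^{D_1}\times\{0,1\}^{D_2}$. We write $\operatorname{dist}$ for the Hamming distance and $z_+=\max\{z,0\}$.

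*An orthogonal matrix made of hinges.* With $\mathrm i$ the imaginary unit, let $\kappa(j)=\operatorname{Re}((1-\mathrm i)\mathrm i^j)\in\{\pm1\}$ for integers $j$. Define the symmetric matrix

$$F(v,x)=2^{-D_2/2}\kappa(\operatorname{dist}(v,x)),\qquad v,x\in\{0,1\}^{D_2}.$$

Its eigenvectors are the characters of the cube. A character of weight $w$ has eigenvalue

$$2^{-D_2/2}\operatorname{Re}\big((1-\mathrm i)(1+\mathrm i)^{D_2-w}(1-\mathrm i)^w\big)=\kappa(D_2/2-w)=\pm1.$$

Hence $F^2$ is the identity.

For integers $h,j$ and $\xi\in[0,1/3]$ we have

$$3\big(j+\tfrac23-h-\xi\big)_+-3\big(j+\tfrac13-h-\xi\big)_+=\mathbf 1[h\le j].$$

Let $\mathcal T=\{j+\frac13,\,j+\frac23:0\le j\le D_2\}$. Writing $\kappa$ as a sum of steps of size at most 2, we obtain coefficients $|\alpha_\tau|\le6$ such that

$$\kappa(h)=\sum_{\tau\in\mathcal T}\alpha_\tau(\tau-h-\xi)_+\qquad\text{for all }h\in\{0,\dots,D_2\},\ \xi\in[0,\tfrac13]. \tag{10}$$

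*Clusters and exits.* There are two absorbing clusters with values $\pm H/2$. The other clusters are the triples $(t,j,b)\in[K]\times[D]\times\{0,1\}$. We shall arrange that

$$\bar J(t,j,b)=\sigma_t\,\mathbf 1[\text{bit } j\text{ of }u_t\text{ is }b], \tag{11}$$

where the numbers $\sigma_t\le H/2$ do not depend on the functions. Layer 1 is absorbing, with $\sigma_1=H/2$.

Fix $t\ge2$, and write $u_{t-1}=(y,x)$, $Z=2(D+1)^2$ and $\omega=\sigma_{t-1}/Z$. For a string $(y',v)$ and $\tau\in\mathcal T$, define the *exit* $(y',v,\tau)$ as the following distribution. For each position $j'$, it moves to $(t-1,j',b')$, where $b'$ is bit $j'$ of $(y',v)$. It does so with probability $(D+1)/Z$ if $j'\le D_1$, and $1/Z$ otherwise. These probabilities have a sum $\pi\le1/2$.

The remaining mass is split between the two clusters of values $\pm H/2$, so as to contribute $\omega\tau-\pi\sigma_{t-1}$ to the expected value. This is possible because that number has modulus at most $H/4$. Under (11), the expected value after the exit is

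$$\omega\big(\tau-(D+1)\operatorname{dist}(y',y)-\operatorname{dist}(v,x)\big). \tag{12}$$

*States and actions.* Fix a cluster $(t,j,b)$. Let $\psi_{y'}(x')=1$ if bit $j$ of $f_t(y',x')$ is $b$, and $-1$ otherwise. Each coordinate of $F\psi_{y'}$ is a normalised sum of independent signs. By Hoeffding's inequality, all these coordinates, over all clusters, have modulus at most $3\sqrt D$, except with probability $2N^3\exp(-9D/2)<0.01$. On this event the weights

$$w(y',v,\tau)=\frac12+\frac{\alpha_\tau\,(F\psi_{y'})(v)}{36\sqrt D}$$

lie in $[0,1]$. We truncate any weight outside $[0,1]$, so that the instance is always defined, and assume the event from now on.

Divide the strings $y'$ into $G$ batches of size at most $l-1$. The cluster has one state for each triple (batch, $v$, $\tau$). It therefore has $M=GM_2$ states, where $M_2=2(D_2+1)2^{D_2}$. Such a state may wait in the cluster. For each $y'$ in its batch, it also has an action that takes the exit $(y',v,\tau)$ with probability $w(y',v,\tau)$ and otherwise waits. Unused actions wait. All actions in the layer earn the same reward $g_t$, chosen below.

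*Verification of (11).* Suppose that the cluster has value $\omega\xi$, with $\xi\in[0,1/3]$. By (12), an action with $y'\ne y$ is no better than waiting, since $\tau<D+1$. The fixed-point equation is therefore

$$(1-\gamma)\omega\xi=g_t+\frac{\gamma\omega}M\sum_{v,\tau}w(y,v,\tau)\big(\tau-\operatorname{dist}(v,x)-\xi\big)_+. \tag{13}$$

The constant part $1/2$ of the weights contributes $A_0-A_1\xi$ to the sum. By symmetry, $A_0$ and $A_1$ do not depend on $x$. The two largest thresholds are always active, so $2^{D_2}\le A_1\le M_2/2$. Also $A_1/3\le A_0\le(D+1)M_2/2$. By (10), and because $F^2$ is the identity, the other part of the weights contributes exactly

$$\Gamma\psi_y(x),\qquad\text{where }\Gamma=2^{D_2/2}/(36\sqrt D).$$

Set $g_t=-\gamma\omega(A_0-\Gamma)/M$. Its modulus is at most $\omega(D+1)/(2G)\le1/2$. Then (13) is solved by $\xi=0$ when $\psi_y(x)=-1$. When $\psi_y(x)=1$, it is solved by

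$$\xi^+=\frac{2\gamma\Gamma}{(1-\gamma)M+\gamma A_1}\le\frac13.$$

This proves (11) with $\sigma_t=\sigma_{t-1}\xi^+/Z$. Since $(1-\gamma)M\le2M_2$, (9) gives

$$\frac{\sigma_t}{\sigma_{t-1}}\ge\frac{\gamma\,2^{-D_2/2}}{180\sqrt D\,(D+1)^3}\ge\frac{c\,\gamma}{p^{3/2}\log^{7/2}B}\sqrt{\frac{lH}B}.$$

A scheme with error below $\sigma_K/2$ would recover $u_K$ with probability at least $0.99\cdot2/3$, contrary to Lemma 1. The instance has $2DK+2\le m$ clusters, each with $O(p^3B\log B)$ states. □

**Corollary 1 (The Memory Threshold).** *Fix $p$ and let $B\to\infty$, with $\gamma\ge1/2$, $\log^3B\le m\le B^{o(1)}$ and $B^2\le n\le B^{O(1)}$. Suppose that $lH=B^{a+o(1)}$. Then*

$$\mathcal E(p,B)=\begin{cases}(1+o(1))\,\gamma^pH/2&\text{if }a>1,\\[2pt] H\,(lH/B)^{p/2}\,B^{o(1)}&\text{if }a<1.\end{cases}$$

*Proof.* For $a>1$, combine Theorem 2, taking $\delta=\log^{-1/4}B$, with value iteration on numbers of $O(\log B)$ bits. For $a<1$, combine Theorem 3 with Theorem 1, whose memory condition holds for some $\rho=B^{-(1-a)/2+o(1)}$. □

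### 4.4 Exact Solutions and Linear Programming

So far each pointer has occupied its own layer of clusters. When an exact solution is required, two clusters can hold $r$ consecutive pointers as the digits of one number.

**Theorem 4 (Sweeps Needed for an Exact Solution).** *Let $\gamma=1/2$, let $m\ge4$ be even, and let $r\ge1$ and $N\ge2$ be integers. Consider instances with two actions, $m$ clusters, $n=4mN^r$ states, and rational data of $O(mr^2\log N)$ bits per number. A scheme that computes $\bar J$ exactly on these instances, with probability at least $2/3$ and in fewer than $mr/2$ sweeps, needs*

$$B>N/(mr)^3-\log N.$$

*Proof.* We again use rewards in $[-1/2,1/2]$. Put $K=mr/2$, $M=4N^r$ and $\alpha=\gamma/(8MN)$. Stage $t\in[m/2]$ consists of two clusters $X_t,Y_t$ with $M$ states each. It is assigned the indices $I_t=\{(t-1)r+1,\dots,tr\}$. We shall arrange that

$$z_t:=\bar J(X_t)-\bar J(Y_t)=\sum_{j\in I_t}u_j\alpha^j. \tag{14}$$

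A state with *source* $t'$ and *threshold* $\vartheta$ chooses between moving to $X_{t'}$ with reward 0 and moving to $Y_{t'}$ with reward $\gamma\vartheta$. Its value is $\gamma\bar J(Y_{t'})+\gamma\max\{z_{t'},\vartheta\}$.

A *probe* in stage $t$ has a source $t'$, a centre $x$, a radius $\lambda$ and a height $h\in[0,\lambda]$. It consists of two states in $X_t$ with thresholds $x\pm(\lambda+h)$, and two states in $Y_t$ with thresholds $x\pm\lambda$. For $a\ge0$,

$$\max\{z,x-a\}+\max\{z,x+a\}=z+x+\max\{|z-x|,a\}.$$

The probe therefore contributes $\gamma h/M$ to $z_t$ if $|z_{t'}-x|\le\lambda$. It contributes nothing if $|z_{t'}-x|\ge2\lambda$.

For $2\le j\le K$, let $j\in I_t$ and $j-1\in I_{t'}$. For every word $v=(v_i)$ over $[N]$, indexed by the $i\in I_{t'}$ with $i<j$, put a probe in stage $t$ with source $t'$ and

$$x=\sum_iv_i\alpha^i,\qquad\lambda=\alpha^{j-1}/4,\qquad h=(M/\gamma)\,\alpha^jf_j(v_{j-1})\le\lambda.$$

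For $j=1$, put one probe in stage 1, with $x=0$, $\lambda=1/4$ and $h=(M/\gamma)\alpha u_1$. Both actions of its states lead to $Y_1$, so it reads the difference 0. Each stage has at most $2N^r$ probes. We fill it up to this number with probes of height 0, centre 0, radius $1/4$ and source $t$. All thresholds lie in $[-1/2,1/2]$.

Now take the numbers $z_t$ on the right of (14). If $v$ agrees with the pointers, then $|z_{t'}-x|\le2N\alpha^j\le\lambda$. If it first disagrees at index $i$, then

$$|z_{t'}-x|\ge\alpha^i-2N\alpha^{i+1}\ge2\lambda.$$

So exactly one probe of index $j$ contributes, and its contribution is $u_j\alpha^j$.

With these $z_t$ fixed, the equations for the values of the clusters $Y_t$ form a discounted linear system, which has a solution. Adding $z_t$ gives values that satisfy the equations for the $X_t$. This is a fixed point of $T$, so (14) holds. Since $z_{m/2}$ determines $u_K$, Lemma 1 applies, with $8K^3=(mr)^3$. □

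In streaming linear programming the records are the constraints, and a sweep is called a pass. As before, the algorithm must succeed with probability at least $2/3$.

**Corollary 2 (Streaming Linear Programming).** *Consider algorithms with $B$ bits of memory for linear programs in at most $d$ variables.*

*(a) Let $d\ge20$ and $(d\log\nu)^C\le B\le\nu^{1/C}$. For programs with at most $\nu$ constraints and coefficients of $O(d\log^2\nu)$ bits, finding an optimal point takes $\Omega(d\log\nu/\log B)$ passes. By the algorithm of [3], this bound is tight.*

*(b) Let $B\ge d\ge2$. Consider programs with $O(d^2B)$ constraints, coefficients in $[-1,1]$ of $O(\log d)$ bits, and an optimal point in $[0,d]^d$. Finding a point whose constraint violations and suboptimality are at most $1/(12d)$ takes $\Omega((d/\log^2B)^{1/3})$ passes.*

*Proof.* (a) In the instance of Theorem 4, give the probes of even index to one player and all other probes to a second player. The states of a cluster fall into at most four groups, according to their owner and their source. The sum of the functions $Q_s$ over a group is a maximum of affine functions, one for each interval between consecutive thresholds, including the two unbounded intervals.

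Introduce a variable for each group, constrained to be at least each of these affine functions. Require $MJ_i$ to be at least the sum of the group variables of cluster $i$, and minimise $\sum_iJ_i$. The feasible vectors $J$ are exactly those with $J\ge TJ$, so the optimum has $J=\bar J$. The program has at most $5m$ variables and $n+5m$ constraints. Each constraint can be generated by one player.

Place the constraints of the owner of $f_2$ first. Each pass then gives two rounds of Lemma 1, with one message in each. Hence fewer than $mr/4$ passes require $B>N/(mr)^3-\log N$. Now take $m=2\lfloor d/10\rfloor$, $N=B^2$ and $r=\lfloor\log(\nu/(2d))/\log N\rfloor$. This inequality fails, so $\Omega(dr)$ passes are needed. For the upper bound, run the algorithm of [3], quoted in Sect. 1, with parameter $\lceil2\log\nu/\log B\rceil$.

(b) Use the construction of Theorem 2 with $l=N+1$, $H=p+1$ and $\delta=1/2$. Then $M=1$, so $\bar J$ is the optimum of the program

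$$\min\sum_iJ_i\quad\text{subject to}\quad J_i\ge g(i,a)+\gamma P_{i,a}\cdot J\ \text{ for all }i,a.$$

For $p\le c(d/\log^2B)^{1/3}$ it has at most $d$ variables and $O(d^2B)$ constraints. Also $\sigma_K/2\ge\gamma^pH/4>H/11$. Round the rewards to multiples of $1/256$, which changes $\bar J$ by at most $H/256$.

Suppose that $J$ has violations and suboptimality at most $\varepsilon=1/(12d)$. Then $J+H\varepsilon$ is feasible, so $J\ge\bar J-H\varepsilon$. The bound on the objective now gives $\|J-\bar J\|_\infty\le dH\varepsilon=H/12$. Since $1/12+1/256<1/11$, the point $J$ reveals $u_K$, contrary to Lemma 1. □

### 4.5 Discussion of the Results

The lower bounds place no condition on the form of the abstract model. They cover adaptive re-clustering, stored policies and interval models, provided that everything retained fits in $B$ bits. They also hold for synchronous distributed schemes in which each player of Lemma 1 is a machine that broadcasts $B$ bits per round.

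They are not bounds on running time with random access. The instances of Theorems 2 and 3 are layered, and an algorithm free to reorder the states could process them layer by layer.

Two quantitative gaps remain. First, the threshold and the rate are determined only up to factors polynomial in $m$ and in logarithms. Second, Theorem 2 stops at about $m^{1/3}$ sweeps. Some such limit is necessary. One sweep provides a separating hyperplane for the convex set $\{J:J\ge TJ\}$, so a cutting-plane method [20] reaches error $\varepsilon$ in $O(m\log(mH/\varepsilon))$ sweeps while keeping polynomially many numbers in $m$. We have not determined the correct exponent between $1/3$ and $1$.

## 5 Conclusions and Future Work

For a fixed aggregation and sequential access, we have quantified how far an abstract model can replace concrete policy updates. Within the parameter ranges of our theorems, a model with much fewer than $l/(1-\gamma)$ bits gives no worst-case gain over value iteration. Beyond that size, the attainable gain per sweep is essentially the square root of the ratio of the memory to this threshold, and corrected samples attain it.

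The main open problems are the number of sweeps needed with small memory, and the corresponding gap between $d^{1/3}$ and $d^{1/2}$ passes for approximate linear programming. It also remains open whether the threshold persists when the states are read in random order.

## References

1. Abate, A., Češka, M., Kwiatkowska, M.: Approximate policy iteration for Markov decision processes via quantitative adaptive aggregations. In: ATVA 2016. LNCS, vol. 9938, pp. 13–31. Springer (2016)
2. Agarwal, A., Kakade, S., Yang, L.F.: Model-based reinforcement learning with a generative model is minimax optimal. In: Proceedings of COLT (2020)
3. Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. In: Proceedings of PODS (2019)
4. Azar, M.G., Munos, R., Kappen, H.J.: Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Mach. Learn. **91**(3), 325–349 (2013)
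5. Bertsekas, D.P.: Approximate policy iteration: a survey and some new methods. J. Control Theory Appl. **9**(3), 310–335 (2011)
6. Bertsekas, D.P., Castañon, D.A.: Adaptive aggregation methods for infinite horizon dynamic programming. IEEE Trans. Autom. Control **34**(6), 589–598 (1989)
7. Chan, T.M., Chen, E.Y.: Multi-pass geometric algorithms. Discrete Comput. Geom. **37**(1), 79–102 (2007)
8. Chen, G., Gaebler, J.D., Peng, M., Sun, C., Ye, Y.: An adaptive state aggregation algorithm for Markov decision processes. arXiv:2107.11053 (2021)
9. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**(2), 488–499 (1995)
10. Goyal, V., Grand-Clément, J.: A first-order approach to accelerated value iteration. Oper. Res. **71**(2), 517–535 (2023)
11. Guha, S., McGregor, A.: Tight lower bounds for multi-pass stream computation via pass elimination. In: Proceedings of ICALP (2008)
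12. Lee, J., Ryu, E.K.: Accelerating value iteration with anchoring. In: Proceedings of NeurIPS (2023)
13. Li, Y., Bertsekas, D.: An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324 (2025)
14. Li, Y., Wang, R., Woodruff, D.P.: Tight bounds for the subspace sketch problem with applications. In: Proceedings of SODA (2020)
15. Liu, S.C., Song, Z., Zhang, H., Zhang, L., Zhou, T.: Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In: Proceedings of ICALP (2023)
16. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22**(1), 211–219 (1993)
17. Nisan, N., Wigderson, A.: Hardness vs randomness. J. Comput. Syst. Sci. **49**(2), 149–167 (1994)
18. Sidford, A., Wang, M., Wu, X., Ye, Y.: Variance reduced value iteration and faster algorithms for solving Markov decision processes. In: Proceedings of SODA (2018)
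19. Tsitsiklis, J.N., Van Roy, B.: Feature-based methods for large scale dynamic programming. Mach. Learn. **22**, 59–94 (1996)
20. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
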